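# Sharp Stability Rates for Recovering a Copula from the Bivariate Excess Wealth Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Bivariate Excess Wealth Transform (BEWT) identifies dependence. The marginals are known, have bounded hazard rates and satisfy an analyticity condition. The copula density is uniformly close to a fixed continuous positive density on $[0,1]^2$, and errors are measured in $L^p$, $1\le p<\infty$. In this setting, inversion is locally Lipschitz if and only if the survival copula at the centre is not Archimedean. In the Archimedean case, which includes independence, we prove matching upper and lower bounds for standard income models. An error $\delta$ in the transform leaves an uncertainty of order $\delta^{p/(p+k)}$ in the copula for Singh–Maddala marginals with smaller shape parameter $k>1$. For lognormal marginals it leaves $\exp\{-(b+o(1))\sqrt{\log(1/\delta)}\}$, with $b$ explicit. Adding Spearman's rho to the transform restores Lipschitz stability.

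**Keywords:** Excess wealth transform; Archimedean copula; Conditional quantile function; Modulus of continuity.

## 1. Introduction

Joint distributions of wealth and income are often reported through curves or surfaces that summarize their tails. Such summaries are usually justified by a theorem saying that they determine the distribution. Since a summary is only ever known approximately, one also needs to know how far apart two distributions can be when their summaries nearly agree.

The excess wealth transform is due to Fernández-Ponce et al. (1998) and Shaked and Shanthikumar (1998), and a multivariate version was studied by Fernández-Ponce et al. (2011). Using the bivariate quantile functions of Vineshkumar and Nair (2019), Sunoj and Babu (2026) defined the BEWT. It records the excess wealth of each variable given that the other exceeds a quantile. They showed that it determines the distribution under support conditions, proposed its normalized form for studying dependence, and gave an estimator that is consistent at levels bounded away from 0 and 1. Shifna and Sunoj (2026) have a related uniqueness theorem for Lorenz surfaces. These uniqueness theorems are qualitative, and we know of no earlier stability bound for the BEWT.

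The present study finds how far uniqueness can be made quantitative. We work with known regular marginals, copula densities bounded above and below, and $L^p$ distances with $p<\infty$. We prove a lower bound on the distance between two transforms. Near Archimedean survival copulas, we construct pairs that attain it up to constants for exponential, Pareto II and Singh–Maddala marginals, and on the logarithmic scale for lognormal marginals. For example, with standard lognormal marginals, a positively and a negatively quadrant dependent copula at $L^2$ distance at least $\varepsilon$ can have transforms at $L^2$ distance
$$\exp\{-(3/16+o(1))\log^2(1/\varepsilon)\},$$
and the constant $3/16$ cannot be increased.

The reason is that excess wealth ignores location. The BEWT cannot see a change of the survival function $\bar F$ that is both a shift of each horizontal section and a shift of each vertical section. To first order, such a change requires $b(y)\partial_x\bar F=a(x)\partial_y\bar F$. This is Abel's classical criterion for an Archimedean copula (see Genest and MacKay, 1986). We continue the cancellation to all orders with the Baker–Campbell–Hausdorff series. That device comes from the backward error analysis of symplectic integrators (Hairer et al., 2006), and its truncation by Cauchy estimates follows Neishtadt (1984) and Benettin and Giorgilli (1994). Here the result must also be a probability law with prescribed marginals, and this constraint sets the rates.

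Section 2 defines the modulus and gives examples. Section 3 proves the lower bound. Section 4 contains the construction, the characterization of Archimedean copulas, and pairs whose transforms agree exactly on a given compact set of interior levels. Section 5 derives the sharp rates.

## 2. Separation modulus of the BEWT

Fix distribution functions $F_1,F_2$ on $(0,\infty)$ with finite means, smooth positive densities $f_i$ and quantile functions $Q_i$. Write $u=F_1(x)$ and $v=F_2(y)$. A copula $C$ defines a vector $(X_1,X_2)$ with
$$\bar F(x,y)=S(u,v)=1-u-v+C(u,v).$$
Its survival copula is $\hat C(u,v)=S(1-u,1-v)$. This is *Archimedean* if $\hat C(u,v)=\phi^{[-1]}(\phi(u)+\phi(v))$ for a convex, strictly decreasing generator $\phi$ with $\phi(1)=0$.

**Definition 2.1** (Sunoj and Babu, 2026). Let $Q_{12}(\cdot,v)$ be the quantile function of $X_1$ given $X_2>Q_2(v)$. The BEWT is $W=(W_{12},W_{21})$, where
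$$W_{12}(u,v)=\frac1{1-v}\int_{Q_{12}(u,v)}^\infty\bar F(x,Q_2(v))\,dx=\int_u^1\{Q_{12}(w,v)-Q_{12}(u,v)\}\,dw,\tag{2.1}$$
and $Q_{21},W_{21}$ are defined symmetrically.

Fix $1\le p<\infty$. Norms refer to Lebesgue measure in $(u,v)$, and $\|W-W^*\|_p$ is the sum of the norms of the two components.

**Definition 2.2.** Let $C_0$ be a copula whose density is continuous and positive on $[0,1]^2$, and let $\kappa>0$ be at most half the minimum of that density. Let $\mathcal N_\kappa$ consist of the copulas whose densities are continuous on $(0,1)^2$ and uniformly within $\kappa$ of that of $C_0$. The *separation modulus* is
$$\Delta_p(\varepsilon)=\inf\{\|W-W^*\|_p:\ C,C^*\in\mathcal N_\kappa,\ \|C-C^*\|_p\ge\varepsilon\}.$$

We also use the logit coordinates $s_1=\log\frac u{1-u}$ and $s_2=\log\frac v{1-v}$, keeping the same symbol for a function in any coordinates. Put
$$h_i(u)=f_i(Q_i(u)),\quad \lambda_i(u)=\frac{h_i(u)}{1-u},\quad r_i(u)=\frac{h_i(u)}{u(1-u)},\quad R=r_1(u)r_2(v).$$
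Thus $\lambda_i$ is the hazard quantile function, $r_1=ds_1/dx$ and $r_2=ds_2/dy$. Below, $h_1,\lambda_1,r_1$ have argument $u$ and $h_2,\lambda_2,r_2$ have argument $v$.

**Assumption 2.1.** For $i=1,2$, the function $\lambda_i$ is bounded, and $d\log r_i/ds_i$ extends to a bounded holomorphic function on a strip around the real $s_i$-axis.

This is assumed everywhere except in Theorem 4.3. It implies that $h_i$, $\lambda_i$ and $r_i$ change by bounded factors when $s_i$ changes by a bounded amount.

The letters $c,K$ denote positive constants that may change from line to line. They do not depend on the pair of copulas, the point, or the parameters $\varepsilon,t,N$. We write $\asymp$ for equality up to such constants.

In the examples, primes denote derivatives in the logit coordinate, so $u'=u(1-u)$ and $(\log r)'=-x''/x'$. We use the fact that a bounded solution on $\mathbb R$ of an autonomous polynomial differential system extends boundedly and holomorphically to a strip, by Cauchy's existence theorem. Scale parameters play no role.

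**Example 2.1.** Consider the Singh–Maddala survival function $(1+\gamma x^k)^{-1/\gamma}$, with $k\ge1$ and $0<\gamma<k$. The case $k=1$ is Pareto II, and we include the exponential law as the limit $k=1$, $\gamma=0$. The hazard rate is bounded. So is $\xi=kx'/x=\gamma u/\{1-(1-u)^\gamma\}$, and
$$\xi'=\xi(1-u+\gamma u-\xi),\qquad x''/x'=\xi/k+1-u+\gamma u-\xi.$$
Hence Assumption 2.1 holds. Also $r(u)\asymp u^{-1/k}$ on $(0,1/2)$.

**Example 2.2.** For the lognormal law, $x=e^{\sigma z}$ with $\Phi(z)=u$. Mills' ratio gives $\xi:=z'\asymp(1+|z|)^{-1}$, so $\xi$ and $\zeta=z\xi$ are bounded. They satisfy
$$\xi'=\xi(1-2u+\zeta),\quad \zeta'=\xi^2+\zeta(1-2u+\zeta),\quad x''/x'=\sigma\xi+1-2u+\zeta.$$
Moreover $r\asymp(1+|z|)e^{-\sigma z}$, so $\lambda=ur$ is bounded. Hence Assumption 2.1 holds.

The rates will be governed by
$$\Gamma_p(\varepsilon)=\iint_{(0,1/2)^2}(h_1^p+h_2^p)\,\mathbf 1\{\varepsilon R>1\}\,du\,dv.\tag{2.2}$$
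This function depends only on the marginals and $p$. It is bounded and non-decreasing, and it tends to $0$ with $\varepsilon$.

## 3. Fundamental Properties of the Modulus

In this section $C,C^*$ are any copulas with continuous densities on $(0,1)^2$ taking values in $[1/M,M]$. Constants may depend on $M$. Put
$$D=C-C^*,\qquad Z=\frac D{h_1h_2},\qquad \delta=\|W-W^*\|_p,$$
and define the horizontal and vertical shifts $d_1,d_2$ by
$$\bar F(x,y)=\bar F^*(x-d_1,y)=\bar F^*(x,y-d_2).$$

**Lemma 3.1.**

(a) There are functions $\theta_1,\theta_2\asymp1$ with $Z=\theta_1d_1/\lambda_2=\theta_2d_2/\lambda_1$.

(b) There are functions $\alpha(v),\beta(u)$ such that
$$\|(1-u)\lambda_2(Z-\theta_1\alpha)\|_p+\|(1-v)\lambda_1(Z-\theta_2\beta)\|_p\le K\delta.\tag{3.1}$$

(c) For all measurable $\alpha_0(v),\beta_0(u)$, we have $\delta\le K(\|d_1-\alpha_0\|_p+\|d_2-\beta_0\|_p)$.

*Proof.* We treat the first component. The conditional distribution function $P(u,v)=1-S(u,v)/(1-v)$ satisfies $1/M\le\partial_uP\le M$, and so does $P^*$. Let $u^*$ solve $P^*(u^*,v)=P(u,v)$, so that $d_1=Q_1(u)-Q_1(u^*)$. Both $u^*/u$ and $(1-u^*)/(1-u)$ lie in $[M^{-2},M^2]$. Thus $u$ and $u^*$ are at bounded logit distance.

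Cauchy's mean value theorem gives $\bar u$ between them with
$$D=(1-v)\{P^*(u,v)-P^*(u^*,v)\}=(1-v)\,\partial_uP^*(\bar u,v)\,h_1(\bar u)\,d_1.$$
This proves (a), with
$$\theta_1=\partial_uP^*(\bar u,v)\,h_1(\bar u)/h_1(u).\tag{3.2}$$

Now fix $v$, and put $q(w)=(Q_{12}-Q_{12}^*)(w,v)$ and $E(w)=(W_{12}-W_{12}^*)(w,v)$. Under the substitution $w=P(u,v)$ we have $q(w)=d_1$, $dw\asymp du$ and $1-w\asymp1-u$.

Let $V(w)=(1-w)^{-1}\int_w^1q$. By (2.1), $E=(1-w)(V-q)$ and $V'=E/(1-w)^2$. Therefore
$$(1-w)\{q(w)-V(0)\}=\int_0^w\frac{1-w}{(1-\xi)^2}E(\xi)\,d\xi-E(w).$$
The kernel has integral at most one in each variable, so it defines a contraction on $L^p(0,1)$. Taking $\alpha=V(0)/\lambda_2$ and integrating in $v$ proves (b).

Finally, (2.1) gives $|E(w)|\le\int_0^1|q-\alpha_0|+|q(w)-\alpha_0|$, which proves (c). ∎

We record some consequences. Both weights in (3.1) are at least $c\,h_1h_2$, since the hazard rates are bounded. Hence
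$$e:=\theta_1\alpha-\theta_2\beta\quad\text{satisfies}\quad\|h_1h_2e\|_p\le K\delta.\tag{3.3}$$
For a fixed non-degenerate compact interval $U\subset(0,1)$, put $m_U=\int_U|\beta|\,du$ and $e_U(v)=\int_U|e|\,du$. Then $\|h_2e_U\|_p\le K\delta$. Since $\theta_i\asymp1$, integration over $U$ gives
$$|\alpha(v)|\le K\{m_U+e_U(v)\},\qquad m_U\le K\{|\alpha(v)|+e_U(v)\}.\tag{3.4}$$
The first inequality and (3.1) yield
$$\|D\|_p\le K(\delta+m_U).\tag{3.5}$$

**Theorem 3.1.** If $\|C-C^*\|_p\ge\varepsilon$, then
$$\|W-W^*\|_p\ge c\,\varepsilon\,\Gamma_p(c\varepsilon)^{1/p}.$$
In particular, this is a lower bound for $\Delta_p(\varepsilon)$, for every $C_0$.

*Proof.* Take $U=[1/4,1/2]$. By (3.5), either $\delta\ge c\varepsilon$ or $m_U\ge c\varepsilon$. In the first case we are done, since $\Gamma_p$ is bounded. In the second, (3.4) gives a constant $c'>0$ with
$$c'\varepsilon\le|Z|+|Z-\theta_1\alpha|+e_U(v).$$

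The point $(u,v)$ divides the square into four rectangles. Because the marginals agree, $C$ and $C^*$ assign to each rectangle masses that differ by $|D|$. The smallest rectangle gives $|D|\le4Mu(1-u)v(1-v)$, that is, $|Z|\le4M/R$.

Thus, for a small enough $c$,
$$c'\varepsilon/2\le|Z-\theta_1\alpha|+e_U(v)\qquad\text{wherever }c\varepsilon R>1.$$
Multiply by $h_2$ and take the $L^p$ norm over this part of $(0,1/2)^2$. By (3.1) and the bound on $h_2e_U$, the right side contributes at most $K\delta$. This bounds the $h_2^p$ term of (2.2), and the other term is symmetric. ∎

The next result shows that a single number supplies what the transform lacks. Let $\rho_S=12\iint C-3$ be Spearman's rho.

**Theorem 3.2.** We have $\|C-C^*\|_p\le K\big(\|W-W^*\|_p+|\rho_S-\rho_S^*|\big)$.

*Proof.* One of the sets $\{\alpha\ge0\}$ and $\{\alpha\le0\}$ meets $U=[1/4,1/2]$ in measure at least $1/8$. Suppose it is the first; the other case is the same with signs reversed.

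For such $v$ we have $|e|\ge\theta_2\beta^-$, where $\beta^-$ is the negative part. So $\|h_1\beta^-\|_p\le K\delta$ by (3.3), and then $\|D^-\|_p\le K\delta$ by (3.1). Consequently
$$\|D\|_1=\iint D+2\|D^-\|_1\le|\rho_S-\rho_S^*|/12+K\delta.$$
By (3.1) again, $m_U\le K(\|D\|_1+\delta)$. Now apply (3.5). ∎

## 4. Characterization of Archimedean Copulas by the BEWT

Part (a) of the following lemma is Abel's criterion. Part (b) lets us avoid further smoothness assumptions on $C_0$.

**Lemma 4.1.**

(a) $\hat C_0$ is Archimedean if and only if $\partial_u\hat C_0/\partial_v\hat C_0$ is the product of a function of $u$ and a function of $v$.

(b) In that case $\mathcal N_{\kappa/2}$ contains a copula with survival copula $g^{-1}(g(u)g(v))$, where $g(0)=0$, $g(1)=1$ and $\log g'$ is a real polynomial.

*Proof.* Write $\hat C=\hat C_0$, and let $\hat c$ be its density.

(a) If $\hat C$ is Archimedean, then $\phi(\hat C)=\phi(u)+\phi(v)$ on $(0,1)^2$, because $\hat C>0$ there. Right differentiation shows that the ratio is $\phi'_+(u)/\phi'_+(v)$.

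Conversely, a product ratio must equal $\nu_2(v)/\nu_1(u)$, where $\nu_1(u)=\partial_v\hat C(u,1)$ and $\nu_2(v)=\partial_u\hat C(1,v)$. Since $\nu_i(u)\asymp u$, the function $\phi_i(u)=\int_u^11/\nu_i$ maps $(0,1]$ onto $[0,\infty)$. It is convex because $\nu_i$ increases. In the coordinates $(\phi_1(u),\phi_2(v))$ the two partial derivatives of $\hat C$ agree, so $\hat C$ is a function of $\phi_1(u)+\phi_2(v)$. The boundary values give $\phi_1=\phi_2=:\phi$ and $\hat C=\phi^{-1}(\phi(u)+\phi(v))$.

(b) The function $\nu(u)=\nu_1(u)=\int_0^u\hat c(\xi,1)\,d\xi$ is $C^1$, with $\nu'(0)>0$. Put $g=e^{-\nu'(0)\phi}$. Then $g(\hat C)=g(u)g(v)$, and $ug'(u)/g(u)\to1$ as $u\to0$. Therefore
$$g(v)=\lim_{u\to0}\frac{g(\hat C(u,v))}{g(u)}=\lim_{u\to0}\frac{\hat C(u,v)}u=\int_0^v\hat c(0,\xi)\,d\xi.$$
So $\ell=\log g'$ is continuous on $[0,1]$. Also $\ell'=(\nu'(0)-\nu')/\nu$ on $(0,1]$, whence $u\ell'(u)\to0$ as $u\to0$.

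Differentiating $g(\hat C)=g(u)g(v)$ gives
$$\hat c=\frac{g'(u)g'(v)}{g'(\hat C)}\Big\{1-\frac{g\ell'}{g'}(\hat C)\Big\}.$$
Thus $\hat c$ varies continuously in the uniform norm when $\ell$ varies in the norm $\|\ell\|_\infty+\|u\ell'\|_\infty$. In the latter norm, $\ell$ is the limit as $\eta\to0$ of the $C^1$ functions $\ell(\eta+(1-\eta)u)$, and hence a limit of polynomials.

Take a close polynomial and adjust its constant term so that $g(1)=1$. The resulting function $g^{-1}(g(u)g(v))$ has the boundary values of a copula and a mixed derivative within $\kappa/2$ of $\hat c$. ∎

**Lemma 4.2.** Let $A(x),B(y)$ be smooth, with derivatives $a,b$. There is a formal series $H^t=\sum_{n\ge0}t^nH_n$, with $H_0=A+B$ and $H_1=ab/2$, such that
$$H^t(x-tb(y),y)=H^{-t}(x,y)=H^t(x,y-ta(x))\tag{4.1}$$
as formal series in $t$. For $n\ge1$, $H_n$ is a linear combination of terms $L_1\cdots L_{n-1}(ab)$ with $L_j\in\{b\partial_x,a\partial_y\}$. The absolute values of its coefficients sum to at most $5^{n+1}$.

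*Proof.* Use the Poisson bracket $\{f,g\}=f_xg_y-f_yg_x$. Then $\operatorname{ad}A=a\partial_y$, $\operatorname{ad}B=-b\partial_x$ and $\{A,B\}=ab$. Let $\mathcal B(X,Y)=\log(e^Xe^Y)$ be the Baker–Campbell–Hausdorff Lie series, and define $tH^t=\mathcal B(tA,tB)$.

Conjugating and inverting $e^Xe^Y$ gives the identities of Lie series
$$e^{\operatorname{ad}Y}\mathcal B(X,Y)=e^{-\operatorname{ad}X}\mathcal B(X,Y)=\mathcal B(Y,X)=-\mathcal B(-X,-Y).$$
By Taylor's formula these are (4.1).

The absolute coefficients of the words of length $m$ in $\log(e^Xe^Y)$ sum to at most the coefficient of $z^m$ in $-\log(2-e^{2z})$. Evaluating at $z=1/5$ bounds this by $5^m$. By the Dynkin–Specht–Wever theorem, a homogeneous Lie polynomial of degree $m$ is unchanged when each word is replaced by $1/m$ times its right-nested bracket. Take $m=n+1$. ∎

We now construct pairs that match Theorem 3.1.

**Theorem 4.1.** Suppose $\hat C_0$ is Archimedean. For every integer $N\ge1$ and $0<\varepsilon\le c/N$, there are $C_-\le C_+$ in $\mathcal N_\kappa$ with $\|C_+-C_-\|_p\ge\varepsilon$ and
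$$\|W_+-W_-\|_p\le K\varepsilon\Big\{\int_0^1\Gamma_p(KN\varepsilon\,\xi^{-1/N})\,d\xi\Big\}^{1/p}.\tag{4.2}$$
If $C_0(u,v)=uv$, they can be chosen with $C_-\le uv\le C_+$.

*Proof.* Take $g$ from Lemma 4.1(b), with $g(u)=u$ in the independent case. Put
$$A=-\log g(1-u),\qquad B=-\log g(1-v),\qquad Y=e^{-A-B},\qquad \bar F_g=g^{-1}(Y).$$
Then $a=dA/dx$ is $ur_1$ times $(1-u)g'(1-u)/g(1-u)$. The latter factor is positive on $[0,1]$ and holomorphic near it. Hence $a\asymp\lambda_1$, and likewise $b\asymp\lambda_2$, so that $ab\asymp uvR$.

*Step 1: truncating the series.* For a real point $z=(s_1,s_2)$, let $\mathbb D_\rho(z)$ be the complex polydisc of radius $\rho$ about $z$. In all bounds, $u,v,R$ are evaluated at $z$. By Assumption 2.1 there is $\rho>0$, independent of $z$, such that $A,B,a,b,r_1,r_2$ are holomorphic on $\mathbb D_{3\rho}(z)$ and satisfy
$$|ab|\le KuvR,\quad|br_1|\le KvR,\quad|ar_2|\le KuR,\quad|\partial_{s_1}A|\le Ku,\quad|\partial_{s_2}B|\le Kv.$$

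Now $b\partial_x=br_1\partial_{s_1}$ and $a\partial_y=ar_2\partial_{s_2}$. Apply Cauchy's estimate $n-1$ times, losing $\rho/n$ of the radius each time. Lemma 4.2 gives $|H_n|\le KuvR\,(KnR)^{n-1}$ on $\mathbb D_{2\rho}(z)$.

Put $G_\tau=\sum_{n=1}^N\tau^nH_n$. If $c_0$ is small and $\tau\in\mathbb C$ satisfies $N|\tau|R\le c_0$, summation gives
$$|G_\tau-\tau ab/2|\le K|\tau|^2uvR^2,\qquad|G_\tau|\le K|\tau|uvR\qquad\text{on }\mathbb D_{2\rho}(z).\tag{4.3}$$
By Cauchy's estimate, the second bound also holds for the first and second logit derivatives of $G_\tau$ at $z$. After decreasing $c_0$, the first bound shows that $G_\tau(z)/\tau\asymp uvR$ for real $\tau\ne0$.

*Step 2: the two copulas.* Let $\chi_0$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $t>0$ and a constant $c_1\le c_0$, put
$$\chi=\chi_0(NtR/c_1),\qquad\Xi_\pm=\chi G_{\mp t},\qquad\bar F_\pm=g^{-1}(Ye^{-\Xi_\pm}).$$
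As $|\Xi_\pm|\le Kc_1$, these are well defined for small $c_1$. The first two logit derivatives of $\log R$ are bounded. Hence so are those of $\chi$, uniformly in $c_1,N,t$.

We have
$$\bar F_\pm-\bar F_g=-Y\,\Xi_\pm\,J(Y,\Xi_\pm),\qquad J(Y,\Xi)=\int_0^1e^{-\xi\Xi}(g^{-1})'(Ye^{-\xi\Xi})\,d\xi.$$
Here $J$ is smooth and positive on a fixed compact set containing its arguments. The factor $Y\asymp(1-u)(1-v)$ has first and second logit derivatives $O(Y)$. The factor $\Xi_\pm$ and its first two logit derivatives are $O(tuvR)$ where $NtR\le c_1$, and vanish elsewhere. Therefore
$$|\bar F_\pm-\bar F_g|+|\partial_{s_1}\partial_{s_2}(\bar F_\pm-\bar F_g)|\le Kc_1\,u(1-u)v(1-v),$$
with $K$ independent of $c_1$.

So the perturbation vanishes on the boundary of the unit square, and its mixed derivative in $(u,v)$ is at most $Kc_1$ in absolute value. Fix $c_1$ with $Kc_1\le\kappa/2$. Then $\bar F_\pm$ are survival functions with marginals $F_1,F_2$ and copulas $C_\pm\in\mathcal N_\kappa$.

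Step 1 gives $\bar F_-\le\bar F_g\le\bar F_+$ and
$$C_+-C_-\asymp t\chi\,h_1h_2.\tag{4.4}$$
If $Nt\le c$, then $\chi=1$ on $[1/4,1/2]^2$, so $\|C_+-C_-\|_p\ge ct$. We take $t$ to be a constant multiple of $\varepsilon$ that makes this at least $\varepsilon$.

*Step 3: the shifts.* Use the notation of Section 3 with $(C,C^*)=(C_+,C_-)$. We claim that, for a small constant $c_2$,
$$|d_1-tb|\le Kt\lambda_2\min(1,NtR/c_2)^N.\tag{4.5}$$
Lemma 3.1(a) and (4.4) give $|d_1|\le Kt\lambda_2$. This proves the claim where $NtR\ge c_2$.

At any other point $z$, put $\tau_0=c_2/(NR)>t$. For small $c_2$, we have $\chi=1$ on the real part of $\mathbb D_{2\rho}(z)$. Also, the solution of
$$ds/d\tau=-b(y)r_1(s),\qquad s(0)=s_1,$$
is holomorphic for $|\tau|\le\tau_0$, with $|s(\tau)-s_1|\le K\tau_0vR\le\rho$. For real $\tau$ it is the logit coordinate of $x-\tau b(y)$.

Consider the holomorphic function
$$E(\tau)=(A+G_\tau)(s(\tau),s_2)-(A+G_{-\tau})(z).$$
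By (4.3) and the bound on $\partial_{s_1}A$, we have $|E|\le K\tau_0uvR$ on this disc. By (4.1), $E$ has a zero of order at least $N+1$ at the origin. The Schwarz lemma gives $|E(t)|\le KtuvR\,(t/\tau_0)^N$. Hence
$$|\bar F_-(x-tb,y)-\bar F_+(x,y)|\le KY|E(t)|\le Kt\,h_1h_2\,(t/\tau_0)^N.$$

By definition, $\bar F_+(x,y)=\bar F_-(x-d_1,y)$. Both $x-d_1$ and $x-tb$ are at bounded logit distance from $x$, so $-\partial_x\bar F_-\ge c(1-v)h_1(u)$ between them. This proves (4.5). The other identity in (4.1) gives the corresponding bound for $|d_2-ta|$, with $\lambda_1$ in place of $\lambda_2$.

*Step 4: integration.* By Lemma 3.1(c),
$$\|W_+-W_-\|_p^p\le Kt^p\iint_{(0,1)^2}(\lambda_1^p+\lambda_2^p)\min(1,KNtR)^N\,du\,dv.$$
The functions $\lambda_i,r_i$ are bounded above on $[1/2,1)$ and bounded below on $[1/4,1/2]$. Halving each coordinate that exceeds $1/2$ therefore reduces the integral to $(0,1/2)^2$, at the cost of increasing both constants $K$. On that square $\lambda_i\le2h_i$. The identity $\min(1,w)^N=\int_0^1\mathbf 1\{w\xi^{-1/N}>1\}\,d\xi$ now gives (4.2). ∎

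**Theorem 4.2.** The survival copula $\hat C_0$ is not Archimedean if and only if there are $\kappa,K>0$ such that
$$\|C-C^*\|_p\le K\|W-W^*\|_p\qquad\text{for all }C,C^*\in\mathcal N_\kappa.$$

*Proof.* If $\hat C_0$ is Archimedean, (4.2) with $N=1$ and dominated convergence give $\Delta_p(\varepsilon)=o(\varepsilon)$ for every $\kappa$. So the inequality fails.

Suppose $\hat C_0$ is not Archimedean, and put $\theta=\theta_1/\theta_2$. In (3.2) we have $|\bar u-u|\le2M\kappa$. Hence, as $\kappa\to0$,
$$\theta\to\frac{(1-u)\,\partial_uS_0}{(1-v)\,\partial_vS_0},$$
uniformly on compact subsets of $(0,1)^2$ and over $C,C^*\in\mathcal N_\kappa$. By Lemma 4.1(a) the limit is not a product, so one of its $2\times2$ minors is non-zero. Thus, for small $\kappa$, there are fixed non-degenerate compact intervals $U_1,U_2,V_1,V_2\subset(0,1)$ with
$$|\theta(u_1,v_1)\theta(u_2,v_2)-\theta(u_1,v_2)\theta(u_2,v_1)|\ge c\qquad(u_i\in U_i,\ v_j\in V_j).$$

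Up to sign, this minor is the determinant of the four linear equations
$$\theta(u_i,v_j)\alpha(v_j)-\beta(u_i)=(e/\theta_2)(u_i,v_j)$$
in the unknowns $\alpha(v_j),\beta(u_i)$. Cramer's rule gives $|\beta(u_1)|\le K\sum_{i,j}|e(u_i,v_j)|$. Integrating over the four intervals and using (3.3), we get $m_{U_1}\le K\delta$. Now apply (3.5). ∎

On a compact set of interior levels the cancellation can be made exact. The next theorem needs neither Assumption 2.1 nor a bounded copula density.

**Theorem 4.3.** Let $\bar F=\psi(A(x)+B(y))$ be the survival function of a law on $(0,\infty)^2$ with finite means and copula $C$. Suppose $\psi,A,B$ are smooth, $A',B'>0$ and $\psi'<0<\psi''$. For each $\eta\in(0,1/2)$ there are laws $F_\pm$ with the marginals of $F$ such that
$$W_+=W_-\quad\text{and}\quad C_-<C<C_+\qquad\text{on }[\eta,1-\eta]^2.$$
Their densities are smooth, positive and arbitrarily close to that of $F$ in the uniform norm.

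*Proof.* Choose compact intervals $I\subset I'\subset I''\subset(0,\infty)$, each in the interior of the next. Take $I$ so large that its interior contains the values of $Q_1,Q_2,Q_{12},Q_{21}$ at all levels in $[\eta,1-\eta]$. Let $\omega$ be smooth, equal to $1$ on $I'$ and supported in $I''$, and put $\Omega=\omega(x)\omega(y)$. Extend $A,B$ from $I''$ to $\mathbb R$ so that $a=A'$ and $b=B'$ are smooth, positive and constant near $\pm\infty$.

For small $t>0$, define
$$T_1(x,y)=(x-tb(y),y),\qquad T_2(x,y)=(x,y-ta(x)),\qquad T=T_2\circ T_1^{-1}.$$
Let $H=H_0+tH_1+t^2H_2$. By (4.1), $E=H\circ T-H$ is $O(t^3)$ in $C^2$ on bounded sets. Put
$$H_-=H-\sum_{n\ge1}(\Omega E)\circ T^{-n},\qquad H_+=H_-\circ T_1.$$

The map $T^{-1}$ decreases $x$ by at least $ct$, so on a bounded set only the terms with $n\le K/t$ contribute. These iterates have bounded first and second derivatives, because $T^{-1}=\mathrm{id}+O(t)$ in $C^2(\mathbb R^2)$. Hence
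$$H_\pm=A+B\mp tab/2+O(t^2)\quad\text{in }C^2\text{ on bounded sets}.\tag{4.6}$$
The sum telescopes, giving $H_-\circ T-H_-=(1-\Omega)E$, which vanishes on $I'\times I'$. Therefore the functions $\bar F_\pm=\bar F+\Omega\{\psi(H_\pm)-\bar F\}$ satisfy
$$\bar F_+=\bar F_-\circ T_1=\bar F_-\circ T_2\qquad\text{on }I\times I.\tag{4.7}$$

It remains to match the tail integrals. Let $x_0=\max I$ and
$$\mu_1(y)=\int_{x_0}^\infty(\bar F_+-\bar F_-\circ T_1)\,dx=\int_{x_0}^\infty(\bar F_+-\bar F_-)\,dx-\int_{x_0-tb(y)}^{x_0}\bar F_-\,dx.$$
Define $\mu_2(x)$ symmetrically. Both are smooth and $O(t)$ in $C^1(I'')$. Choose a smooth $j$ with integral one and compact support in $(x_0,\infty)$. Subtract from $\bar F_+$ the function
$$j(x)\omega(y)\mu_1(y)+j(y)\omega(x)\mu_2(x).$$
This preserves (4.7) and makes both tail integrals vanish on $I$.

Each $\bar F_\pm-\bar F$ is supported in a fixed compact subset of $(0,\infty)^2$ and has mixed derivative $O(t)$. So for small $t$ we obtain laws with the required marginals and densities, whose conditional quantiles at the stated levels still lie in $I$. At these levels (4.7) gives $Q_{12}^-=Q_{12}^+-tb$. Hence, by (2.1),
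$$(1-v)(W_{12}^+-W_{12}^-)=\int_{Q_{12}^+}^\infty(\bar F_+-\bar F_-\circ T_1)\,dx=0.$$
The second component is symmetric. The strict ordering follows from (4.6) and $\psi'<0$. ∎

**Example 4.1.** Theorem 4.3 applies to every independent pair with finite means and smooth positive densities on $(0,\infty)$. Thus exact knowledge of the marginals, together with the BEWT on $[\eta,1-\eta]^2$, need not reveal the sign of quadrant dependence at any point of that square. The theorem also applies to the Pareto II model $(1+x/\beta_1+y/\beta_2)^{-\alpha}$, $\alpha>1$, which Sunoj and Babu (2026) use in their simulations.

## 5. Recovery of the Copula from an Approximate BEWT

### 5.1. Exact order of the modulus

**Theorem 5.1.** Let $C_0$ and $\kappa$ be as in Definition 2.2, with $\hat C_0$ Archimedean. Let $1\le p<\infty$ and $\varepsilon\to0$.

(a) Suppose the marginals are as in Example 2.1, with shape parameters $k_1,k_2\ge1$, and put $k=\min(k_1,k_2)$. Then
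$$\Delta_p(\varepsilon)\asymp\begin{cases}\varepsilon^{1+1/p}\log^{1/p}(1/\varepsilon),&k_1=k_2=1,\\[2pt] \varepsilon^{1+k/p},&\text{otherwise.}\end{cases}$$

(b) Suppose the marginals are lognormal with parameters $\sigma_1\ge\sigma_2>0$, and put $\Sigma=\sigma_1^2+\sigma_2^2/(p+1)$. Then
$$\log\Delta_p(\varepsilon)\sim-\frac{\log^2(1/\varepsilon)}{2p\Sigma}.$$

*Proof.* (a) Substitute $u=\xi^{k_1}$ and $v=\zeta^{k_2}$ in (2.2). Then $R\asymp1/(\xi\zeta)$, $h_1\asymp\xi^{k_1-1}$ and $h_2\asymp\zeta^{k_2-1}$. The two terms are comparable to integrals $\iint_{\xi\zeta<\varepsilon}\xi^{i-1}\zeta^{j-1}$ over the unit square, with
$$(i,j)=(k_1+p(k_1-1),\,k_2)\quad\text{and}\quad(i,j)=(k_1,\,k_2+p(k_2-1)).$$
Such an integral has order $\varepsilon^{\min(i,j)}$, multiplied by $\log(1/\varepsilon)$ when $i=j$.

The least of the four exponents is $k$, and one of the pairs equals $(k,k)$ only if $k_1=k_2=1$. So $\Gamma_p(\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$ in that case, and $\Gamma_p(\varepsilon)\asymp\varepsilon^k$ otherwise. Theorem 3.1 gives the lower bound.

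These estimates and the boundedness of $\Gamma_p$ give $\Gamma_p(w\varepsilon)\le Kw^k\Gamma_p(\varepsilon)$ for $w\ge1$ and small $\varepsilon$. Theorem 4.1 with a fixed $N>k$ then gives the upper bound.

(b) Put $L=\log(1/\varepsilon)$, $u=\Phi(-z_1)$ and $v=\Phi(-z_2)$, where $z_1,z_2>0$. By Example 2.2,
$$\log R=\sigma_1z_1+\sigma_2z_2+O(\log(2+|z|)),$$
$$h_2^p\,du\,dv=\exp\Big\{-\frac{z_1^2+(p+1)z_2^2}2+O(1+|z|)\Big\}\,dz.$$

The minimum of $\{z_1^2+(p+1)z_2^2\}/2$ subject to $\sigma_1z_1+\sigma_2z_2\ge L$ is $L^2/(2\Sigma)$. It is attained at $z_L=(L/\Sigma)(\sigma_1,\sigma_2/(p+1))$. For fixed $\eta\in(0,1)$ and large $L$, the set $\{\varepsilon R>1\}$ lies in $\{\sigma_1z_1+\sigma_2z_2\ge(1-\eta)L\}$ and contains the unit disc about $(1+\eta)z_L$. So the logarithm of the $h_2^p$ term of (2.2) is asymptotic to $-L^2/(2\Sigma)$.

The other term has $\sigma_1,\sigma_2$ interchanged and is no larger on this scale. Hence $\log\Gamma_p(\varepsilon)\sim-L^2/(2\Sigma)$, and Theorem 3.1 gives the lower bound.

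For the upper bound take $N=\lceil L^3\rceil$ in Theorem 4.1. Splitting the integral in (4.2) at $\xi=e^{-N}$ bounds it by $Ke^{-N}+\Gamma_p(eKN\varepsilon)$. Since $\log N=o(L)$, the logarithm of this bound is again asymptotic to $-L^2/(2\Sigma)$. ∎

### 5.2. Optimal recovery error

Suppose a rule is given the marginals and a pair of surfaces within $L^p$ distance $\delta$ of the BEWT of some $C\in\mathcal N_\kappa$. Let $\mathcal E_p(\delta)$ be the infimum, over all rules, of the worst-case $L^p$ error in recovering $C$.

**Corollary 5.1.** As $\delta\to0$, the error is as follows.

| $\hat C_0$ | Marginals | $\mathcal E_p(\delta)$ |
|---|---|---|
| Not Archimedean, $\kappa$ small | Assumption 2.1 | $O(\delta)$ |
| Archimedean | Example 2.1, $k_1=k_2=1$ | $\asymp\{\delta^p/\log(1/\delta)\}^{1/(p+1)}$ |
| Archimedean | Example 2.1, other cases | $\asymp\delta^{p/(p+k)}$ |
| Archimedean | Lognormal | $\exp\{-(1+o(1))\sqrt{2p\Sigma\log(1/\delta)}\}$ |

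If $\rho_S$ is also supplied to within $\delta$, the error is $O(\delta)$ in every case.

*Proof.* If $\Delta_p(\varepsilon)<\delta$, two copulas at distance at least $\varepsilon$ are compatible with the same input, so $\mathcal E_p(\delta)\ge\varepsilon/2$. If $\Delta_p(\varepsilon)>2\delta$, returning any compatible copula gives error at most $\varepsilon$. Now apply Theorems 4.2 and 5.1. The last assertion follows in the same way from Theorem 3.2. ∎

**Remark 5.1.** With lognormal marginals near independence, knowing the BEWT to accuracy $n^{-1/2}$ in $L^2$ does not locate the copula to within any negative power of $n$. This is a limit on the information in the reported transform. It does not restrict estimators that use the raw sample.

**Remark 5.2.** The restriction $p<\infty$ is needed. In our class $W_{12}(0,v)$ is the conditional mean, so $\lambda_2\alpha=(W_{12}-W_{12}^*)(0,v)$ in Lemma 3.1. The same proof then gives $\|C-C^*\|_\infty\le K\|W-W^*\|_\infty$. This bound uses the transform at level zero, which the consistency theorem of Sunoj and Babu (2026) does not cover. Theorem 4.3 shows that it has no analogue on $[\eta,1-\eta]^2$.
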